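# Depth, Rounds and Communication in Arithmetic PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encrypted principal component analysis (PCA) saves multiplicative depth in two ways: it delays operations until after decryption, and it refreshes intermediate values. We bound what both can achieve. In our model the server evaluates polynomials of degree $q=2^L$, that is, circuits of depth $L$, on a $d\times d$ matrix. The client sees only the replies, and it may process them in any way.

Our main result concerns deterministic protocols with $R$ rounds and $d^{2-\Omega(1)}$ exact real numbers per round, where $q\le\log d$ and $R$ is at most a small power of $d$. On matrices within distance $\delta$ of a known rank-one projector, the optimal error is $\delta^{\Theta(Rq)}$ as $\delta\to0$. The power method therefore has the best convergence exponent up to a constant factor. A weaker bound holds for larger $q$.

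For randomized one-round protocols with finite precision, we obtain tight bounds at constant accuracy. If the eigenvalue ratio $\kappa$ tends to infinity and the top eigenvalue is known within a factor of two, the optimal reply has $d^{o(1)}(d+d^2/\kappa^{2q})$ bits. For eigengap $\gamma\ge d^{-\beta'}$, logarithmic precision and replies of $d^{1+\beta}$ bits, where $\beta'<\beta<1$, the optimal depth is $\log(1/\gamma)+\log\log d+O(1)$.

## 1 Introduction

PCA describes a data set by the leading eigenvectors of its covariance matrix. When the data are sensitive, homomorphic encryption (HE) lets a server compute these vectors without seeing the matrix. Schemes such as CKKS [7] offer only additions and multiplications. After a fixed number of multiplication levels, a ciphertext must be refreshed, either by bootstrapping or by a round trip to the client.

Cheon, Choe, Jung, Kim, Lee and Park [6] adapted Krasulina's iteration to this setting. Their iteration contains no division, and the client performs the one remaining normalization after decryption. The circuit is still deep, since each step consumes several levels. Panda's earlier protocol [14] obtains its levels by interaction: according to [6], it replaces 168 bootstrappings with re-encryptions by the client.

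However, normalization is only one of the operations that could be delayed. A client might receive many vectors, solve a smaller eigenproblem, and design the next circuit from the result. The server's circuit need not resemble any known iteration. In the extreme case the server returns the whole matrix and uses no depth at all. We ask whether anything substantially short of this can remove the need for depth or for refreshing.

### 1.1 Our contribution.

**Rounds versus depth.** With $L$ levels per round, $R$ rounds carry out $R2^L$ steps of the power method. Theorem 1 shows that this is optimal up to a constant factor among deterministic protocols, when $L\le\log\log d$ and $R$ is at most a small power of $d$. This holds even if each round transmits $d^{1.99}$ real numbers exactly. Optimality refers to the exponent of the error as the matrix approaches a rank-one projector.

As a consequence, a circuit that matches $T\le d^c$ steps and refreshes $d^{2-\Omega(1)}$ values at a time needs $\Omega(T/2^{O(L)})$ stages separated by bootstrapping. This applies in particular to the $T$-th iterate of [6]. If whole matrices may be refreshed, about $(\log T)/L$ stages suffice for the power method.

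The proof keeps a small affine space of inputs on which all answers so far are constant, and moves this space along a chain of matrices. Carrying this out over a valued field makes the bound uniform over all protocols.

**Reply length versus depth.** For one round we treat randomized protocols at constant accuracy. Theorem 2 gives the whole trade-off for a growing eigenvalue ratio, up to a factor $d^{o(1)}$. Each additional level squares the factor by which the reply can be compressed, until a single vector remains. Theorem 3 treats small gaps. At logarithmic precision, even a reply of $d^{1.99}$ bits requires depth $\log(1/\gamma)+\log\log d-O(1)$.

**Scope.** The lower bounds concern the plaintext polynomials that the server evaluates, and they need no hardness assumption. The constants in Theorem 1 depend on $d$, and we do not estimate them. We do not prove an interactive lower bound for randomized protocols or at constant accuracy.

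### 1.2 Prior works.

**Linear measurements.** The closest results concern degree one. Price and Xun [15] proved that mergeable summaries for PCA need $\Omega(d^2/\kappa^2)$ bits, and they derived the corresponding bound for linear sketches from Li and Woodruff [11]. Kacham and Woodruff [10] showed that recovering a planted direction with $d^{2-\Omega(1)}$ linear measurements per round takes $\Omega(\log d/\log\log d)$ rounds. Krylov methods are also known to be optimal or nearly optimal for several problems in the matrix-vector model [3, 8, 17]. These results allow randomization, but they do not cover a server that multiplies entries of the matrix together.

**Low-degree algorithms.** Zhang [19] found degree thresholds for estimators $p(A)\mathbf b$ on random matrices. There the output is the normalized value of the polynomial, with no further decoding and no interaction. A weak sender and an unrestricted receiver appear in Boolean compression games [13].

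**Techniques.** Our one-round argument adapts the subfunction counting of Nečiporuk [12], in the form used for simultaneous messages by Babai, Gál, Kimmel and Lokam [2]. Evaluating low-degree polynomials on almost orthogonal vectors is familiar from Alon's rank bounds [1]. The interactive argument uses the classical fact that varieties of low degree contain many linear spaces. The protocols in Section 4.3 use standard block power iteration and Chebyshev filters.

## 2 Preliminaries

**Notations.** Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean or operator norm. The first coordinate vector is $\mathbf e$. Throughout we fix constants
$$0<\beta<1,\qquad a>\frac1{1-\beta},\qquad \varepsilon>0\ \text{ with }\ \frac1a+10\varepsilon<1-\beta .$$
The constants $c,C>0$ depend only on these, and $d$ is sufficiently large. We also fix $\Lambda\ge2$ such that
$$\log\big(e(1+3x^{1/a}\log x)\big)\le(1/a+\varepsilon)\log x\qquad(x\ge\Lambda).\tag{2.1}$$
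The space of polynomials of degree at most $q$ in $n$ variables has dimension
$$\binom{n+q}{q}\le\min\big\{(e(1+q/n))^n,\ (e(1+n/q))^q\big\}.\tag{2.2}$$

### 2.1 Homomorphic encryption and polynomial protocols

The server holds encryptions of the entries of a symmetric matrix $A\in\mathbb R^{d\times d}$. A circuit with $L$ levels of ciphertext multiplication computes polynomials of degree at most $2^L$ in these entries. We allow all such polynomials, regardless of circuit size. The client has access to $A$ only through the server's replies.

**Interactive protocols.** An $(R,q,m)$-protocol has $R\ge1$ rounds. In round $r$, the client chooses a list $F_r$ of $m$ real polynomials of degree at most $q\ge1$ and receives $\mathbf y_r=F_r(A)$ exactly. Each list, and the final nonzero output vector, is an arbitrary function of the earlier answers.

**One-round protocols with finite precision.** Let $\mathcal A$ be a class of inputs. Shared randomness selects a list $F$ of $m$ polynomials of degree at most $q$, each bounded by 1 in absolute value on $\mathcal A$. This bound expresses that valid inputs do not overflow the output. The client receives $\mathbf y$ with $\|\mathbf y-F(A)\|_\infty\le2^{-b}$, where the integer $b\ge1$ is the *precision*. The *reply length* is $B=mb$.

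The client may also use private randomness, and it outputs a unit vector $\mathbf v$. Let $\mathbf u$ be a unit top eigenvector of $A$. We require $\langle\mathbf v,\mathbf u\rangle^2\ge1/2$ with probability at least $2/3$, for every $A\in\mathcal A$ and every choice of the error as a function of the shared randomness.

### 2.2 Principal component analysis

We consider the first principal component. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $A$. The *error* of a vector $\mathbf v\neq0$ is $\min_\pm\big\|\mathbf v/\|\mathbf v\|\pm\mathbf u\big\|$. We use three classes of inputs:
$$\begin{aligned}
\mathcal N_\delta&=\{A\succeq0:\ \|A-\mathbf e\mathbf e^t\|\le\delta\},\\
\mathcal S_\kappa&=\{0\preceq A\preceq I:\ \lambda_1\ge1/2,\ \lambda_2\le\lambda_1/\kappa\},\\
\mathcal G_\gamma&=\{0\preceq A\preceq I:\ \lambda_1-\lambda_2\ge\gamma\}.
\end{aligned}$$

**Power method.** On $\mathcal N_\delta$, the vector $\mathbf e$ has error $O(\delta)$ and $\lambda_2/\lambda_1\le\delta/(1-\delta)$. Thus $A^k\mathbf e$ has error $O(\delta^{k+1})$ as $\delta\to0$. An $(R,q,d)$-protocol computes this vector for $k=Rq$.

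**Krylov vectors.** A *Krylov vector of degree $k$* is a vector $p(A)\mathbf e$, where the polynomial $p$ has degree exactly $k$ and may depend on $A$. The iteration of [6], with nonzero step sizes $\alpha_j$, is
$$\mathbf v_{j+1}=\mathbf v_j+\alpha_j\big(\|\mathbf v_j\|^2A-\langle A\mathbf v_j,\mathbf v_j\rangle I\big)\mathbf v_j .$$
Each increment is orthogonal to $\mathbf v_j$, so no iterate vanishes. Starting from $\mathbf e$, the $k$-th iterate is therefore a Krylov vector of degree $k$.

### 2.3 Real closed fields and valued fields

We use Tarski's transfer principle [5]: a first-order statement with parameters in a real closed field holds there if and only if it holds in a real closed extension.

A valued field here has a non-archimedean absolute value $|\cdot|$. An element $x$ is *integral* if $|x|\le1$, and $\bar x$ is its image in the residue field. The residue field of $K$ is denoted by $\bar K$. We use the following standard facts [9].

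- **(V1)** Integral elements whose residues are algebraically independent over $\bar K$ are algebraically independent over $K$. The absolute value of a polynomial in them is the largest absolute value of a coefficient. Conversely, this rule defines an absolute value on $K(z_1,\dots,z_p)$, the *Gauss norm*, for which the $\bar z_i$ are algebraically independent over $\bar K$.
- **(V2)** In an algebraic extension, the residue extension is algebraic, and every nonzero absolute value has a power in the value group of the base.
- **(V3)** An absolute value extends to the algebraic closure. An isometric embedding of $K$ into an algebraically closed valued field extends isometrically to any valued algebraic extension of $K$.

## 3 Interactive arithmetic PCA

### 3.1 Rounds versus depth

We state the main theorem and its consequence for bootstrapping.

**Theorem 1.** *There are $c,C>0$ with the following property. Let $m\le d^{1+\beta}$, and let $k$ be an integer with*
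$$C\,Rq\,\max\{1,q/\log d\}^{a-1}\le k\le d^c .$$
*Then there are $\eta_0,\delta_0>0$, depending on $d,k,R,q,m$, such that for every $0<\delta<\delta_0$:*

*i) every $(R,q,m)$-protocol has error at least $\eta_0\delta^k$ on some $A\in\mathcal N_\delta$;*

*ii) no $(R,q,m)$-protocol outputs a Krylov vector of degree $k$ for all $A\in\mathcal N_\delta$.*

The protocol may depend on $\delta$. For $q\le\log d$, $R\le d^{c/2}$ and $d\le m\le d^{1+\beta}$, the theorem and the power method show that the optimal error is $\delta^{\Theta(Rq)}$. For larger $q$, note that $a$ can be taken close to 1 when $\beta$ is small.

**Corollary 1.** *Consider an arithmetic circuit made of $R$ stages of depth at most $L$. Each stage reads $A$ and the previously refreshed values, and at most $d^{1+\beta}$ values are refreshed after it. Let $T\le d^c$. Suppose that the output is a Krylov vector of degree $T$, or that its error on $\mathcal N_\delta$ is $O(\delta^{T+1})$. Then $R=\Omega(T/2^{aL})$. If $L\le\log\log d$, then $R=\Omega(T/2^L)$.*

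*Proof.* Send the refreshed values to the client, who substitutes them as constants in the later stages. This gives an $(R,2^L,\lfloor d^{1+\beta}\rfloor)$-protocol. Apply Theorem 1 with $k=T$. □

### 3.2 Lower bound proof

We first study a chain of matrices. Let $P=(Y_1,\dots,Y_k)$ be a list of $w\times w$ matrices, with $N=kw^2$ entries in total, and let
$$f(P)=Y_k\cdots Y_1\mathbf e .$$
Fix integers $g,n\ge2$ with $g^{n+1}\le w/2$, and let $(\ell,p)$ be either $(g-1,1)$ or $(1,g-1)$. Divide the chain into consecutive *segments* of $\ell$ matrices.

A *direction* on a segment is a list $\Delta=(\Delta_{is})_{i\le\ell,\,s\le p}$ of $w\times w$ matrices. Given variables $z_1,\dots,z_p$, it adds $\sum_sz_s\Delta_{is}$ to the $i$-th matrix of the segment. The product $M(z)$ of the perturbed segment involves $g$ monomials: either $1,z_1,\dots,z_1^{g-1}$ or $1,z_1,\dots,z_{g-1}$.

**Lemma 1.** *Work over an algebraically closed field, and suppose that the matrices of a segment are invertible. Let $W$ be a $w\times D$ matrix of rank $D$, where $gD\le w/2$, and let $\tau\ge0$ be an integer. For all $\Delta$ outside a closed set of codimension at least $(\tau+1)w/2$, the columns of the coefficients of $M(z)W$ span a space of dimension at least $gD-(g-1)\tau$.*

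*Proof.* Fix $D$ independent vectors and adjoin $s\le w/2-D$ variable vectors. By the dimension formula for matrices of bounded rank, the set where the total rank is less than $D+s-\tau$ is empty or has codimension
$$(\tau+1)(w-D-s+\tau+1)\ge(\tau+1)w/2.\tag{3.1}$$

Number the matrices of the segment from 1. If $\ell=1$, the coefficients are $Y_1W$ and the matrices $\Delta_{1s}W$. The latter depend linearly and surjectively on $\Delta$, so (3.1) gives the claim.

If $p=1$, let $\sum_jW^{(i)}_jz_1^j$ be the product of the first $i$ perturbed matrices with $W$. Let $r_i\le(i+1)D$ be the rank of all its coefficient columns. We have
$$W^{(i+1)}_{j+1}=Y_{i+1}W^{(i)}_{j+1}+\Delta_{i+1,1}W^{(i)}_j .$$
Fix the first $i$ perturbations, and choose $r_i$ independent columns of the matrices $W^{(i)}_j$. The corresponding columns of the matrices $W^{(i+1)}_{j+1}$ form a surjective affine function of $\Delta_{i+1,1}$. The matrix $W_0^{(i+1)}$ is fixed and has rank $D$. By (3.1), we have $r_{i+1}\ge r_i+D-\tau$ outside a constructible set of the stated codimension. Take the closure of the union of these sets over the $g-1$ values of $i$. □

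**Lemma 2.** *Let $\Omega$ be an algebraically closed valued field, and let $Z\subset\bar\Omega^M$ be a closed set of codimension greater than $H$. Any $H$ homogeneous polynomials of positive degree on $\Omega^M$ have a common integral zero whose residue is not in $Z$.*

*Proof.* The residues of the integral zeros form a cone containing 0. Suppose that this cone lies in $Z$. Its closure then has codimension greater than $H$, so some subspace of dimension $H+1$ meets it only in 0.

Lift a basis of this subspace to integral vectors. The $H$ polynomials vanish on a nontrivial linear combination of the lifted vectors. Scale the combination so that its largest coefficient has absolute value 1. Its residue is nonzero and lies in both the cone and the subspace, which is a contradiction. □

The next lemma replaces a family of increasingly accurate protocols by a single transcript. We say that a protocol with input $P$ *solves the chain within $\eta$* if, for every $P\in[0,1]^N$, it outputs a line through the origin at distance at most $\eta$ from $f(P)$.

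**Lemma 3.** *Suppose that for every $\eta>0$ some $(R,q,m)$-protocol solves the chain within $\eta$. Then there are algebraically closed valued fields $K_0\subset\cdots\subset K_R\subset E$, an integral point $P\in E^N$, and lists $F_1,\dots,F_R$ of $m$ polynomials of degree at most $q$, such that:*

*i) the coordinates of $\bar P$ are algebraically independent over $\bar K_0$, and $E$ is algebraic over $K_0(P)$;*

*ii) $F_r$ has coefficients in $K_{r-1}$, and $K_r$ is the algebraic closure of $K_{r-1}(F_r(P))$;*

*iii) $f(\bar P)$ is a multiple of a nonzero vector over $\bar K_R$;*

*iv) $\operatorname{trdeg}(\bar P/\bar K_r)=\operatorname{trdeg}(P/K_r)$ for every $r$.*

*Proof.* Quantifying over the coefficients of the polynomials, the hypothesis gives the first-order sentence
$$\forall\eta>0\ \exists F_1\,\forall\mathbf y_1\cdots\exists F_R\,\forall\mathbf y_R\ \exists\mathbf v\ \forall P\in[0,1]^N:$$
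$$\|\mathbf v\|=1\ \wedge\ \Big(\bigwedge_rF_r(P)=\mathbf y_r\ \Rightarrow\ \|f(P)-\langle f(P),\mathbf v\rangle\mathbf v\|\le\eta\Big).$$
It therefore holds in every real closed field.

Work in the field of real Puiseux series in a positive infinitesimal $\xi$, with its usual valuation, and set $\eta=\xi$. Let $\mathcal R_0$ be the real closure of $\mathbb Q(\xi)$ in this field. Let $P\in[0,1]^N$ consist of real numbers that are algebraically independent over $\mathbb Q$.

Choose a witness $F_1$ over $\mathcal R_0$. Put $\mathbf y_1=F_1(P)$, and let $\mathcal R_1$ be the real closure of $\mathcal R_0(\mathbf y_1)$. The rest of the sentence transfers to $\mathcal R_1$, so we can choose $F_2$ over $\mathcal R_1$. Continuing in this way, we obtain a unit vector $\mathbf v$ over $\mathcal R_R$ whose line is within $\xi$ of $f(P)$.

Put $K_r=\mathcal R_r[\sqrt{-1}]$, and let $E$ be the algebraic closure of $K_0(P)$ in the complex Puiseux series. The field $\bar K_0$ is algebraic over $\mathbb Q$, and $\bar{\mathbf v}\ne0$. This gives i), ii) and iii). Finally, (V1) gives a termwise inequality in
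$$N\le\operatorname{trdeg}(\bar K_r/\bar K_0)+\operatorname{trdeg}(\bar P/\bar K_r)\le\operatorname{trdeg}(K_r/K_0)+\operatorname{trdeg}(P/K_r)=N .$$
Equality must hold in both terms, which gives iv). □

We next show that moving $P$ in a direction that preserves the answers is invisible to the client.

**Lemma 4.** *In the setting of Lemma 3, let $\Omega$ be a valued extension of $E$. Let $Q=P+\sum_iz_iU_i$, where the $U_i\in\Omega^N$ are integral and $\Omega(z)$ has the Gauss norm. If $F_s(Q)=F_s(P)$ for all $s\le r$, then $|\varphi(Q)|=|\varphi(P)|$ for every polynomial $\varphi$ over $K_r$.*

*Proof.* Since $\varphi(P)$ is the constant term of $\varphi(Q)\in\Omega[z]$, we have
$$|\varphi(P)|\le|\varphi(Q)|.\tag{3.2}$$
In particular, the ideal of relations of $Q$ over $K_s$ is contained in that of $P$.

We show by induction that these ideals are equal for $s\le r$. Over $K_0$ both are zero. If they agree over $K_{s-1}$, the isomorphism $K_{s-1}(P)\to K_{s-1}(Q)$ fixes $F_s(P)$. Hence $P$ and $Q$ have the same transcendence degree over $K_{s-1}(F_s(P))$, and thus over $K_s$. Nested prime ideals of the same dimension are equal, which completes the induction.

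By Lemma 3 iv), there is a set $J$ of $\operatorname{trdeg}(Q/K_r)$ coordinates such that $\bar P_J$ is algebraically independent over $\bar K_r$. The tuple $\bar Q_J$ specializes to $\bar P_J$, so it is also algebraically independent. Thus $K_r(Q)$ is algebraic over $K_r(Q_J)$. The value group of $K_r$ is divisible, so by (V1) and (V2) it is also the value group of $K_r(Q)$.

If $\varphi(Q)=0$, then (3.2) suffices. Otherwise, scale $\varphi$ so that $|\varphi(Q)|=1$. The residue of $\varphi(Q)$ is nonzero and algebraic over $\bar K_r(\bar Q_J)$. Lifting its minimal equation gives polynomials $a_j$ in the coordinates $J$, with integral coefficients in $K_r$ and $\bar a_0\ne0$, such that
$$\psi=\sum_ja_j\varphi^j\quad\text{satisfies}\quad|\psi(Q)|<1 .$$
By (3.2), $|\psi(P)|<1$. On the other hand, $|a_0(P_J)|=1$, so $|\varphi(P)|<1$ would imply $|\psi(P)|=1$. Therefore $|\varphi(P)|=1$. □

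**Lemma 5.** *Let $h=\binom{(n+1)p+q}{q}$. If*
$$k\ge(R+1)n\ell\qquad\text{and}\qquad Rmh<\frac{wg^n}{4k},\tag{3.3}$$
*then there is $\eta>0$ such that no $(R,q,m)$-protocol solves the chain within $\eta$.*

*Proof.* Suppose otherwise, and take the objects of Lemma 3. All matrices in $\bar P$ are invertible by i). Put $\tau=\lfloor g^n/(2k)\rfloor$, so that $Rmh<(\tau+1)w/2$.

A *window at position $j$* consists of integral directions on the segments $j+1,\dots,j+n$, over some algebraically closed valued extension $\Omega$ of $E$. Segment $s$ has its own tuple $\mathbf z_s$ of $p$ variables. Write $P(\mathbf z)$ for the perturbed chain. Let $\mathbf x(\mathbf z)$ be the result of applying its first $(j+n)\ell$ matrices to $\mathbf e$. The *rank* of the window is the dimension of the span of the coefficient vectors of $\bar{\mathbf x}(\mathbf z)$. It is at most $g^n$.

We claim that for each $0\le j\le Rn$ there is a window at position $j$ such that

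- (a) its rank is at least $g^n-j\tau$;
- (b) $F_i(P(\mathbf z))$ does not depend on $\mathbf z_s$ whenever $s>in$.

For $j=0$, condition (b) is empty. Apply Lemma 1 over $\bar E$ to the first $n$ segments in turn, with 0 in place of $\tau$, and lift the directions to $E$. This gives rank $g^n$.

Now take such a window at position $j<Rn$. Let $D$ be its rank, and put $r=\lfloor j/n\rfloor$.

*Adding a segment.* We seek a direction $\Delta$ on segment $j+n+1$ such that $F_1,\dots,F_{r+1}$, evaluated on the enlarged family, do not depend on $\mathbf z_{j+n+1}$. This requires the coefficient of every monomial involving $\mathbf z_{j+n+1}$ to vanish. There are at most $Rmh$ such coefficients, and each is homogeneous of positive degree in $\Delta$.

Apply Lemma 1 over $\bar\Omega$, with $W$ a basis of the coefficient span of $\bar{\mathbf x}$. By Lemma 2, the equations have an integral solution whose residue avoids the exceptional set. The reduced vector at the end of the new segment then has coefficient span of dimension at least $g(D-\tau)$.

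*Removing a segment.* Expand this vector in $\mathbf z_{j+2},\dots,\mathbf z_{j+n+1}$, and let $\Gamma(\mathbf z_{j+1})$ be the matrix of its coefficient vectors. Only $g$ monomials in $\mathbf z_{j+1}$ occur. By interpolation, the whole coefficient span is the sum of the column spaces of $\Gamma$ at $g$ points. One of these has dimension at least $D-\tau$. Hence $\Gamma$ has rank at least $D-\tau$ over $\bar\Omega(\mathbf z_{j+1})$.

Give $\Omega(\mathbf z_{j+1})$ the Gauss norm, and let $\Omega'$ be a valued algebraic closure of it. Let $Q\in\Omega'^N$ be the chain in which only segment $j+1$ is perturbed. The remaining $n$ directions form a window at position $j+1$ satisfying (a) and (b), except that its base point is $Q$ instead of $P$.

*Restoring the base point.* Since $j+1>rn$, condition (b) gives $F_i(Q)=F_i(P)$ for $i\le r$. By Lemma 4, the map $P\mapsto Q$ defines an isometric embedding $K_r(P)\to\Omega'$ that fixes $K_r$. Extend it to $E$ by (V3), and regard $\Omega'$ as an extension of $E$ through this embedding. The base point is now $P$. At position $j+1$, condition (b) involves only $F_1,\dots,F_{r+1}$. Their coefficients lie in $K_r$ and are unchanged. This proves the claim.

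Take the window at position $Rn$. Its rank is at least $g^n-k\tau\ge g^n/2\ge2$, and all of $F_1,\dots,F_R$ are constant on it. By Lemma 3 iii), there is an integral vector $\mathbf v$ over $K_R$ with $\bar{\mathbf v}\neq0$ such that all the polynomials $f_iv_{i'}-f_{i'}v_i$ have absolute value less than 1 at $P$. By Lemma 4, the same holds at $P(\mathbf z)$.

Thus every coefficient vector of $f(\bar P(\mathbf z))$ is a multiple of $\bar{\mathbf v}$. But $f(\bar P(\mathbf z))$ is an invertible constant matrix times $\bar{\mathbf x}(\mathbf z)$, so its coefficients span at least two dimensions. This is a contradiction. □

It remains to choose the parameters and to place the chain inside an eigenproblem.

*Proof (Proof of Theorem 1).* Take $c=\varepsilon$ and $C\ge1$, so that $R\le k\le d^\varepsilon$. Put $w=\lfloor d/(k+1)\rfloor\ge2d^{1-2\varepsilon}$. For an integer $2\le g\le d^\varepsilon$ chosen below, define $n$ by
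$$n+1=\lfloor(1-2\varepsilon)\log d/\log g\rfloor .$$
Then $n\ge2$, $g^{n+1}\le w/2$ and $g^n\ge d^{1-4\varepsilon}$. Hence $wg^n/(4k)\ge d^{2-7\varepsilon}/2$. If $h\le d^{1/a+\varepsilon}$, then $Rmh\le d^{2-8\varepsilon}$, and the second condition in (3.3) holds.

Let $t=q/\log d$, and fix a constant $0<t_0\le\varepsilon$ with $t_0\log(3e/\varepsilon)\le1/a$.

If $t<t_0$, take $g=\lfloor d^{\varepsilon/q}\rfloor\ge2$ and $(\ell,p)=(1,g-1)$. Since $\log g\ge\varepsilon/(2t)$, we have $n+1\le2q/\varepsilon$. By (2.2),
$$h\le(3eg/\varepsilon)^q\le d^{1/a+\varepsilon}.$$

If $t\ge t_0$, take $g=\lceil\Lambda\max\{1,t\}^a\rceil$ and $(\ell,p)=(g-1,1)$. The bounds on $k$ imply $g\le d^\varepsilon$. The function $x\log(e(1+q/x))$ is increasing, so (2.1) and (2.2) give
$$\log h\le\frac{\log d}{\log g}\,\log\big(e(1+t\log g)\big)\le(1/a+\varepsilon)\log d .$$
In this case $n\ell\le g\log d$.

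In both cases $n\ell=O(q\max\{1,t\}^{a-1})$. Thus (3.3) holds for a sufficiently large constant $C$. Let $\eta$ be given by Lemma 5.

For $P\in[0,1]^N$, form a symmetric matrix $J(P)$ with blocks of size $w$ indexed by $0,\dots,k$. Put $Y_i$ in block $(i,i-1)$ and $Y_i^t$ in block $(i-1,i)$. Put zeros elsewhere, and pad with zeros to dimension $d$. Then $\|J(P)\|\le2w$. With $\sigma=\delta/(4w)$, the matrix
$$A=\mathbf e\mathbf e^t+\sigma\big(2wI+J(P)\big)$$
belongs to $\mathcal N_\delta$. It is affine in $P$, so a protocol on $A$ is also a protocol on $P$ with the same parameters.

Let $\mu=1+O(\delta)$ be the top eigenvalue of $\mathbf e\mathbf e^t+\sigma J(P)$. The top eigenvector of $A$ satisfies
$$\mathbf u=\langle\mathbf e,\mathbf u\rangle\sum_{j\ge0}\mu^{-j-1}\sigma^jJ(P)^j\mathbf e .$$
Block $k$ of $J(P)^j\mathbf e$ is zero for $j<k$ and equals $f(P)$ for $j=k$. Hence block $k$ of $\mathbf u$ is $\pm\sigma^k(f(P)+O(\delta))$, uniformly in $P$.

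Suppose that a protocol has error less than $\eta\sigma^k/2$ throughout $\mathcal N_\delta$. For sufficiently small $\delta$, a line containing block $k$ of its output is within $\eta$ of $f(P)$. This contradicts Lemma 5 and proves i), with $\eta_0=\eta(4w)^{-k}/2$.

Finally, $A$ is block tridiagonal. Block $k$ of a Krylov vector of degree $k$ is therefore $f(P)$ times a nonzero scalar. Lemma 5 gives ii). □

## 4 One-round arithmetic PCA

### 4.1 Reply length versus depth

We turn to the non-interactive setting, with the randomized finite-precision protocols of Section 2.1.

**Theorem 2.** *Let $\kappa=\kappa(d)\to\infty$. Uniformly in $q\ge1$, the least reply length of a one-round protocol of degree $q$ for $\mathcal S_\kappa$ is*
$$d^{o(1)}\big(d+d^2/\kappa^{2q}\big).$$
*The lower bound holds at every precision, and the upper bound uses precision $O(\log d)$.*

**Theorem 3.** *There is $c>0$ such that the following hold for $0<\gamma\le1/2$ and $t\ge1$.*

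*i) Put $s=\min\{t,\gamma^{-1/(2a)}\}$, and assume $s\le d^c$. Every one-round protocol for $\mathcal G_\gamma$ with $b\le t\log d$ and $B\le d^{1+\beta}$ has degree*
$$q\ge\frac{c\log d}{\gamma\,s^{2a-1}} .$$

*ii) If $\gamma\ge1/d$ and $t\le\gamma^{-1/2}$, there is a one-round protocol for $\mathcal G_\gamma$ with $q=O(\log d/(\gamma t))$, $b=O(t\log d)$ and $B=O(d\log^2d/\gamma)$.*

**Corollary 2.** *Fix $0<\beta'<\beta$ and a sufficiently large constant $C_0$. For $d^{-\beta'}\le\gamma\le1/2$, the optimal depth of a one-round protocol for $\mathcal G_\gamma$ with $b\le C_0\log d$ and $B\le d^{1+\beta}$ is $\log(1/\gamma)+\log\log d+O(1)$.*

*Proof.* Apply i) with $t=C_0$ and ii) with $t=1$. Polynomials of degree $q$ can be evaluated in depth $\lceil\log q\rceil$. □

### 4.2 Lower bound proofs

We run the protocol on many matrices that have common eigenvectors but different top eigenvectors. Together, the replies reveal many columns of an orthogonal matrix. When the degree is low, however, all these replies have a short joint description.

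Let $U=(\mathbf u_1|\cdots|\mathbf u_d)$ be a Haar-distributed orthogonal matrix.

**Lemma 6.** *Let $1\le D\le d/2$, and let $A_1(U),\dots,A_D(U)\in\mathcal A$ have top eigenvectors $\mathbf u_1,\dots,\mathbf u_D$. Let $V\subset\mathbb R^D$ be a fixed subspace of dimension at most $h$. Suppose that, for every $U$ and every polynomial $\varphi$ used by a one-round protocol for $\mathcal A$, the vector $(\varphi(A_i(U)))_{i\le D}$ is within $2^{-b-1}$ of $V$ in the maximum norm. Then $Bh\ge dD/200$.*

*Proof.* By a volume estimate, $V\cap[-2,2]^D$ has a $2^{-b-1}$-net of size at most $(1+2^{b+3})^h\le2^{5bh}$. For each of the $m$ polynomials, round its vector of $D$ values to this net. The resulting errors are permitted, and there are at most $2^{5Bh}$ possible lists of $D$ replies.

By averaging, fix the shared and private randomness, the same in all $D$ runs, so that the expected fraction of successful runs is at least $2/3$. With probability at least $1/2$ over $U$, at least $D/3$ runs then succeed.

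Now fix unit vectors $\mathbf v_1,\dots,\mathbf v_D$. Given the earlier columns, $\mathbf u_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. The spherical cap bound [4] shows that $|\langle\mathbf v_i,\mathbf u_i\rangle|\ge1/2$ has conditional probability at most $2e^{-d/16}$. The probability that this happens for at least $D/3$ indices is therefore at most $4^De^{-dD/48}$.

A union bound over the lists of replies gives
$$1/2\le2^{5Bh}\,4^De^{-dD/48}.$$
For large $d$, this implies $5Bh\ge dD/40$. □

*Proof (Proof of the lower bound in Theorem 2).* Taking $D=h=1$ and $A_1=\mathbf u_1\mathbf u_1^t$ in Lemma 6 gives $B\ge d/200$. We may therefore assume $\kappa^{2q}\le d$.

The following construction works for every $\kappa\ge2$ and every $q$. Put $D=\lfloor d/2\rfloor$ and $n=\lceil64\kappa^2\ln d\rceil$. By Hoeffding's inequality and a union bound, there are $\mathbf z_1,\dots,\mathbf z_D\in\{\pm1\}^n$ with $|\langle\mathbf z_i,\mathbf z_j\rangle|\le n/(4\kappa)$ for $i\ne j$. Define
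$$A(\mathbf z)=\frac1{4\kappa}I+\frac3{4n}\sum_{j\le D}\langle\mathbf z,\mathbf z_j\rangle\mathbf u_j\mathbf u_j^t .$$
The matrix $A(\mathbf z_i)$ has eigenvalue $3/4+1/(4\kappa)$ at $\mathbf u_i$. Its other eigenvalues lie in $[1/(16\kappa),7/(16\kappa)]$. Thus it belongs to $\mathcal S_\kappa\cap\mathcal G_{1/2}$.

Since $A(\mathbf z)$ is affine in $\mathbf z$, we can take $V$ to consist of the value vectors, at $\mathbf z_1,\dots,\mathbf z_D$, of polynomials of degree at most $q$. Lemma 6 gives
$$B\binom{n+q}{q}\ge\frac{dD}{200}.\tag{4.1}$$
For $0<x<1$, the binomial series gives $\binom{n+q}{q}\le x^{-q}(1-x)^{-n-1}$. Take $x=1/(\kappa^2\ln\kappa)$. Since $q\le\ln d/(2\ln\kappa)$, we obtain
$$\binom{n+q}{q}\le\kappa^{2q}(\ln\kappa)^q\,d^{O(1/\ln\kappa)}\le\kappa^{2q}d^{o(1)}.\qquad\square$$

**Exact modular arithmetic.** For $\kappa^{2q}\le d$, the same lower bound holds for exact HE schemes. Suppose that the entries of $A$ are multiples of $1/S$ for an integer $S\ge d^4$. Let the server return $m$ polynomials of degree at most $q$ in $SA$, modulo any integer $M$, and put $B=m\log M$.

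Round the $n+1$ matrix coefficients of $A(\mathbf z)$ to multiples of $1/S$. This changes each $A(\mathbf z_i)$ by $O(d^{-2}\log d)$ in norm. The matrix remains in $\mathcal S_\kappa$, and its top eigenvector moves by $o(1)$. All $D$ replies are determined by $m\binom{n+q}q$ coefficients modulo $M$. The counting in Lemma 6 then gives (4.1).

For small gaps we need one more lemma. It shows that a bounded polynomial has small effective degree on a short interval.

**Lemma 7.** *Let $0<\rho\le1/2$. Let $\psi$ be a polynomial of degree at most $q$ with $|\psi(\sigma)|\le1$ for all real $\sigma$ with $\rho\le|\sigma|\le1$. Its Taylor polynomial of order $K$ at zero approximates $\psi(\rho)$ within $2^{4\rho q-K}$.*

*Proof.* The Bernstein–Walsh inequality [16] gives $|\psi(\sigma)|\le e^{qG(\sigma)}$ for complex $\sigma$, where $G\ge0$ is the Green function of the complement of the two intervals. With $\omega=(1+\rho^2-2\sigma^2)/(1-\rho^2)$, it satisfies
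$$\cosh2G(\sigma)=\tfrac12\big(|\omega-1|+|\omega+1|\big)\le1+|\omega-1| .$$
On the circle $|\sigma|=2\rho$ we have $|\omega-1|\le40\rho^2/3$. Thus $G^2\le20\rho^2/3$, and $|\psi|\le2^{4\rho q}$ on this circle. By Cauchy's estimate, the Taylor term of order $j$ at $\sigma=\rho$ has absolute value at most $2^{4\rho q-j}$. Sum over $j>K$. □

*Proof (Proof of Theorem 3 i).* We take $c\le\varepsilon/(3a)$. For $1\le x\le d^c$, put
$$\theta=\frac1{\Lambda x^a},\qquad\rho=\frac{8\gamma}{\theta^2},\qquad n=1+\Big\lceil\frac{\log d}{\log(1/\theta)}\Big\rceil .$$
We first prove that, whenever $\rho\le1/2$,
$$K:=\min\{q,\ \lceil4\rho q\rceil+b+1\}>3x\log d.\tag{4.2}$$

The unit ball of $\mathbb R^{n-1}$ contains at least $\theta^{-(n-1)}\ge d$ points at mutual distance at least $\theta$. Lifting $D=\lfloor d/2\rfloor$ of them to a hemisphere gives unit vectors $\mathbf z_1,\dots,\mathbf z_D\in\mathbb R^n$ with $\langle\mathbf z_i,\mathbf z_j\rangle\le1-\theta^2/2$ for $i\neq j$. Define
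$$H(\mathbf z)=\tfrac12\sum_{j\le D}\langle\mathbf z,\mathbf z_j\rangle\mathbf u_j\mathbf u_j^t-\mathbf u_d\mathbf u_d^t,\qquad A(\sigma,\mathbf z)=\tfrac12\big(I+\sigma H(\mathbf z)\big).$$
The matrix $H(\mathbf z_i)$ has norm 1. Each of its two extreme eigenvalues is separated from the others by at least $\theta^2/4$. Hence $A(\sigma,\mathbf z_i)\in\mathcal G_\gamma$ for $\rho\le|\sigma|\le1$, and $A(\rho,\mathbf z_i)$ has top eigenvector $\mathbf u_i$.

Let $\varphi$ be a polynomial used by the protocol. The coefficient of $\sigma^j$ in $\varphi(A(\sigma,\mathbf z))$ has degree at most $j$ in $\mathbf z$. Truncate the expansion at order $K$. At $\sigma=\rho$ and $\mathbf z=\mathbf z_i$, the error is zero if $K=q$, and is otherwise at most $2^{-b-1}$ by Lemma 7. Thus Lemma 6 applies with $h=\binom{n+K}{n}$.

If (4.2) failed, then (2.1) and (2.2) would give
$$\log h\le n\log\big(e(1+3x\log(1/\theta))\big)\le(1/a+\varepsilon)\big(\log d+2\log(1/\theta)\big)\le(1/a+2\varepsilon)\log d .$$
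Then $Bh\le d^{2-8\varepsilon}$, contradicting Lemma 6. This proves (4.2).

Let $x_0=(16\Lambda^2\gamma)^{-1/(2a)}$, the value of $x$ at which $\rho=1/2$. There are three cases.

- If $t\le x_0$, then $s=t$. Taking $x=t$ in (4.2) gives $4\rho q\ge t\log d$, so $q\ge\log d/(32\Lambda^2\gamma t^{2a-1})$.
- If $1\le x_0<t$, then $x_0\le s$. Taking $x=x_0$ gives $q>3x_0\log d\ge3\log d/(16\Lambda^2\gamma s^{2a-1})$.
- If $x_0<1$, then $\gamma>1/(16\Lambda^2)$. Use (4.1) with $\kappa=2$, whose matrices lie in $\mathcal G_\gamma$. There $n=O(\log d)$, and $\binom{n+q}q=\Omega(d^{1-\beta})$. By (2.2), $q=\Omega(\log d)$.

Decreasing $c$ if necessary gives the claim in every case. □

### 4.3 Matching protocols

*Proof (Proof of the upper bound in Theorem 2).* We may assume $q\le\lceil\log d\rceil$. Let $G$ be a shared standard Gaussian matrix of size $d\times r$, where $r=\lceil C_1(1+d/\kappa^{2q})\rceil\le d$ and $C_1$ is a large constant. With probability at least $0.9$, we have $\|G\|\le3\sqrt d$ and $\|G^t\mathbf u\|\ge\sqrt r/2$ [18]. The server returns $A^qG/(3\sqrt d)$, or zero if $\|G\|>3\sqrt d$.

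On this event, $A^qG$ is the sum of $\lambda_1^q\mathbf u\mathbf u^tG$, of norm at least $\lambda_1^q\sqrt r/2$, and a remainder of norm at most $3\sqrt d\,\lambda_1^q\kappa^{-q}$. The ratio of these bounds is at least $\sqrt{C_1}/6$. Since $\lambda_1^q\ge1/(2d)$, precision $O(\log d)$ makes the decryption error negligible compared with the first term.

The client outputs the top left singular vector of the reply. For large $C_1$, its squared overlap with $\mathbf u$ is at least $1/2$. The reply length is $O(dr\log d)$. □

*Proof (Proof of Theorem 3 ii).* Let $T_j$ denote the Chebyshev polynomials. Let $M$ be the least odd integer with $M\ge1/(\gamma t^2)$. Then $M\le\min\{2/\gamma,\,3/(\gamma t^2)\}$. Define
$$\phi(x)=\frac1{2M}\int_0^x\Big(\frac{T_M(y)}y\Big)^2dy .$$
This is an odd increasing polynomial of degree $2M-1$. On $[-1,1]$ we have $|T_M(y)|=|\sin(M\arcsin y)|$. The integrand is therefore at most $\min\{M^2,y^{-2}\}$ there, and at least $M^2/2$ for $|y|\le1/M$. It follows that $|\phi|\le1$ on $[-1,1]$, and that $\phi(\gamma/2)\ge M\gamma/8\ge1/(8t^2)$.

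Put $k=\lceil6t\log d\rceil$. For $\alpha\in[0,1]$, let $p_\alpha(x)=T_k(1+\phi(x-\alpha))$. Its degree is $q=k(2M-1)=O(\log d/(\gamma t))$. Using $T_k(1+y)\ge\frac12(1+\sqrt{2y})^k$ for $y\ge0$, we obtain
$$|p_\alpha|\le1\ \text{ on }[0,\alpha],\qquad p_\alpha\ge d^3/2\ \text{ on }[\alpha+\gamma/2,1],\qquad|p_\alpha|\le4^k\ \text{ on }[0,1].$$

Let $\mathbf g$ be a shared uniform unit vector. The server returns $T_j(2A-I)\mathbf g$ for $0\le j\le q$, and all these entries are bounded by 1. The coefficients of $p_\alpha$ in the basis $T_j(2x-1)$ have absolute value at most $2\cdot4^k$. With precision $b=O(t\log d)$, the client can therefore compute every $p_\alpha(A)\mathbf g$ within distance 1.

The client tries all multiples $\alpha$ of $\gamma/2$ in $[0,1]$. It selects the largest one whose computed vector has norm at least $d$, and normalizes that vector.

With probability $1-O(d^{-1/2})$, we have $|\langle\mathbf g,\mathbf u\rangle|\ge1/d$. Some grid point in $[\lambda_2,\lambda_2+\gamma/2]$ then passes the test, so the selected point satisfies $\alpha\ge\lambda_2$. The component of its computed vector orthogonal to $\mathbf u$ has norm at most 2. The output thus has error $O(1/d)$, and $B=d(q+1)b=O(d\log^2d/\gamma)$. □
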